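# A Simpler Proof for Lifelong State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that faces many related tasks can save work by learning which states it never needs to tell apart. Abel, Arumugam, Lehnert and Littman (2018) argue that transitive PAC state abstractions can be computed efficiently, can be learned from few tasks, and support near-optimal behavior. We derive all three properties from one rule: merge two states when every sampled task merges them. The sample bound then reduces to the inequality $(1-q)^m\le e^{-qm}$ and needs no concentration inequality. For an arbitrary predicate and a prescribed tolerance, a single variance calculation gives their sample bound over its whole parameter range, without its logarithmic factor. We also show that their sample bound and lifelong value bound are false as literally printed. We prove the first in the form that their argument establishes, and the second with a necessary dependence on the number of states.

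## 1. Introduction

State abstraction replaces a decision problem by a smaller one in which similar states are identified. In lifelong Reinforcement Learning (RL), the abstraction is chosen from past tasks and then used on a new one. A theory for this setting must say how long the abstraction takes to compute, how many tasks it takes to learn, and how much value it loses.

Abel et al. (2018), henceforth AALL, answer these three questions for *transitive PAC* abstractions and identify the answer as their main contribution. The theorem that carries it into the lifelong setting is their Theorem 3.4, which says that $\ln(2/\delta)/\varepsilon^2$ sampled tasks suffice to learn a PAC abstraction. Their proof estimates how often each pair of states may be merged, controls the estimate with Hoeffding's inequality, and applies a threshold. The resulting relation need not be transitive, so it need not define an abstraction.

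We give two short arguments in its place:

1. **Unanimity.** Link two states if all $m$ sampled tasks allow it. If a random task objects with probability $q$, the link survives with probability exactly $(1-q)^m$. Nothing is estimated. For a transitive predicate the output is a partition, because an intersection of equivalence relations is an equivalence relation.
2. **One variance.** In the threshold rule, the threshold and the permitted failure probability are the same number $\delta$. A coin with bias near $\delta$ has variance of order $\delta$, so the second moment already supplies the required confidence.

Section 3.1 treats computation and value loss in a single task. Section 3.2 treats lifelong value loss and the sample bound, which is our main theorem. It ends with counterexamples to the printed forms of these two statements. Section 4 works through an example.

## 2. Background

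A Markov Decision Process (MDP) $M=\langle\mathcal S,\mathcal A,\mathcal R,\mathcal T,\gamma\rangle$ has finite state and action sets, rewards in $[0,\mathrm{RMax}]$, transition function $\mathcal T$, and discount $\gamma\in[0,1)$. Put $\mathrm{VMax}=\mathrm{RMax}/(1-\gamma)$. The Bellman operator

$$(BQ)(s,a)=\mathcal R(s,a)+\gamma\sum_{s'}\mathcal T(s,a,s')\max_{a'}Q(s',a')$$

is a $\gamma$-contraction in the maximum norm $\|\cdot\|$. Its fixed point is $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$. The value of a policy $\pi$ is $V^\pi$.

**Definition 1** (Lifelong RL): *Tasks $M_1,M_2,\dots$ are drawn independently from an unknown distribution $D$ over MDPs that share $\mathcal S$, $\mathcal A$ and $\gamma$. A fresh task $M\sim D$ is independent of all of them.*

### 2.1. State Abstraction

We use the framework of Li et al. (2006), in AALL's notation. An abstraction is a map $\phi$ from $\mathcal S$ onto a set $\mathcal S_\phi$. Its fibers are called *clusters*.

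**Definition 2** (State-Abstraction Type): *A type is given by a predicate $p_M(s,t)$ on pairs of states. An abstraction $\phi$ is valid for $M$ if $\phi(s)=\phi(t)$ implies $p_M(s,t)$.*

Valid abstractions exist only if $p_M$ is reflexive, and replacing $p_M(s,t)$ by $p_M(s,t)\wedge p_M(t,s)$ does not change which abstractions are valid. We therefore take all predicates to be reflexive and symmetric. A *transitive* predicate is then an equivalence relation in each task. Like AALL, we assume that $p$ can be evaluated on a sampled task, at cost $c_p$ per pair.

Fix nonnegative weights $w$ that sum to one on each cluster. The abstract MDP $M_\phi$ averages rewards and cluster-transition probabilities with these weights. Let $\pi$ be a deterministic optimal policy of $M_\phi$, executed in $M$ through $\phi$, and put

$$L_M(\phi)=\|V_M^*-V_M^\pi\|\le\mathrm{VMax}.$$

A type has *value loss* $\tau\le\mathrm{VMax}$ if $L_M(\phi)\le\tau$ whenever $\phi$ is valid for $M$.

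Finding a smallest approximate abstraction is NP-hard in general (Even-Dar & Mansour, 2003). AALL avoid this difficulty with the following transitive type.

**Definition 3** ($\phi_{Q^*_d}$): *For $d>0$, the predicate holds when $\lceil Q_M^*(s,a)/d\rceil=\lceil Q_M^*(t,a)/d\rceil$ for every $a$. For $d=0$, the exact predicate, it holds when $Q_M^*(s,\cdot)=Q_M^*(t,\cdot)$.*

To pass from one task to a distribution, write

$$q(s,t)=\Pr_{M\sim D}\{p_M(s,t)\text{ is false}\}.$$

AALL's predicate $\rho^p_x(s,t)$ is the statement $q(s,t)\le x$.

**Definition 4** (PAC State Abstraction): *Let $0<\varepsilon\le\delta\le1$. A random relation $\sim$ on $\mathcal S$ is $(\delta,\varepsilon)$-PAC if, for each pair $s,t$, with probability at least $1-\delta$ there is a slack $\eta\in(-\varepsilon,\varepsilon)$ such that*

$$s\sim t\iff q(s,t)\le\delta+\eta. \tag{1}$$

*An abstraction $\phi$ is $(\delta,\varepsilon)$-PAC if the relation $\phi(s)=\phi(t)$ is.*

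No such slack exists precisely when the relation makes one of two *errors*:

$$q(s,t)\ge\delta+\varepsilon\ \text{ and }\ s\sim t,\qquad\text{or}\qquad q(s,t)\le\delta-\varepsilon\ \text{ and }\ s\not\sim t. \tag{2}$$

AALL's printed definition allows any slack in $(-\delta,\delta)$ but fixes it before the pair and the sample. Their proof instead takes the slack to be the estimation error of the pair, which depends on both. What that proof establishes is therefore Definition 4, for a relation. Theorem 3.5(a) shows that no learner can achieve the printed order of quantifiers.

Our ingredients have precedents. The closest is Walsh et al. (2006), who combine the abstractions of solved source tasks for use on a new task. Meng et al. (2026) use a common refinement as the minimal representation for a finite family of tasks. Unanimity is Valiant's (1984) elimination rule for conjunctions, applied to pairs of states. Our lifelong value bound follows the mistake-counting analysis of such closure algorithms (see Helmbold et al., 1990). Our contribution is to use these tools, and the variance observation, to prove AALL's guarantees. Their work is also the subject of Chapter 4 of Abel (2020), and we know of no earlier proof of the sample bound simpler than theirs.

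## 3. Theory

Given $M_1,\dots,M_m$, the *unanimity relation* is

$$s\sim_m t\iff p_{M_i}(s,t)\ \text{ for all } i\le m. \tag{3}$$

When $p$ is transitive, this is an equivalence relation, and $\phi_m$ denotes its quotient map. In particular, $\phi_0$ has a single cluster. Proofs are in the Appendix.

### 3.1. Transitive State Abstractions

To compute a quotient, name each class by its first member.

**Theorem 3.1** (Efficient Abstractions). *For a transitive predicate, a valid abstraction $\phi$ with the fewest clusters can be computed in time $O(|\mathcal S|\,|\mathcal S_\phi|\,c_p)$, and hence in time $O(|\mathcal S|^2c_p)$.*

This contains AALL's Theorem 3.1. The familiar device of class representatives replaces their four rules for creating and merging clusters. Applied to the predicate (3), it computes $\phi_m$.

We next bound the loss in a single task.

**Theorem 3.2.** *The type $\phi_{Q_d^*}$ has value loss at most $2d/(1-\gamma)^2$.*

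AALL's Theorem 3.2 imports this bound from Abel et al. (2016) and Hutter (2016). Their statement carries a factor $\mathrm{RMax}$, which equals one in the normalization of the cited result. For completeness we include the standard contraction proof (Singh & Yee, 1994; Tsitsiklis & Van Roy, 1996; Jiang, 2018), for which we claim no novelty.

### 3.2. PAC Abstractions

For transitive $p$, the condition $q(s,t)=0$ is an equivalence relation. Let $K\le|\mathcal S|$ be its number of classes. Almost surely $\phi_m$ keeps each class together, so it has at most $K$ clusters.

**Theorem 3.3** (Lifelong Value Loss). *Let $p$ be transitive with value loss $\tau$. Over the training tasks and a fresh task $M$, the probability $f_m$ that $\phi_m$ is invalid for $M$ satisfies*

$$f_m\le\frac{K-1}{m+1},\qquad\text{and}\qquad \mathbb E[L_M(\phi_m)]\le(1-f_m)\tau+f_m\mathrm{VMax}.$$

The reason is that a task which invalidates the current abstraction splits a cluster, and this can happen only $K-1$ times.

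We now state the main theorem. Let $\hat q(s,t)$ be the fraction of the $m\ge1$ sampled tasks in which $p(s,t)$ is false.

**Theorem 3.4** (PAC Abstraction Sample Bound). *Let $p$ be any predicate, let $D$ be any task distribution, and let $0<\varepsilon\le\delta\le1$.*

*(a) If $m\ge\ln(1/\delta)/(2\delta)$, the unanimity relation is $(\delta,\delta)$-PAC. For transitive $p$, the map $\phi_m$ is therefore a $(\delta,\delta)$-PAC abstraction.*

*(b) If $m\ge\min\{2,\,1/(4\delta)\}/\varepsilon^2$, the threshold relation $\hat q(s,t)\le\delta$ is $(\delta,\varepsilon)$-PAC.*

*In particular, both conclusions hold whenever $m\ge\ln(2/\delta)/\varepsilon^2$.*

Part (a) uses the range of slacks in AALL's definition and produces an actual partition. Part (b) uses AALL's own rule and reaches the conclusion of their proof, for every predicate and tolerance. They also allow negative $\varepsilon$, but only $|\varepsilon|$ matters.

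Unanimity is conservative, since it may separate a pair with $0<q<\delta$. Theorem 3.5(b) shows, however, that no partition can guarantee a tolerance better than $\delta-O(\delta^2)$.

The three properties now hold for one and the same abstraction.

**Corollary 3.4.1.** *Let $p$ be transitive with value loss $\tau$, let $\delta\le1/3$, and let $m\ge\max\{K/(3\delta),\,\ln(1/\delta)/(2\delta)\}$. Then $\phi_m$ can be computed in time $O(m|\mathcal S|Kc_p)$, is $(\delta,\delta)$-PAC, and satisfies*

$$\mathbb E[L_M(\phi_m)]\le(1-3\delta)\tau+3\delta\,\mathrm{VMax}.$$

This mixture is the bound described in the proof of AALL's Corollary 3.3.1. Their displayed formula also multiplies $\tau$ by $\varepsilon$, a factor their argument does not derive and we do not claim.

Our statements differ from the printed ones in three further respects. The slack depends on the sample, Theorem 3.4(b) returns a relation, and the value guarantee needs $m$ to grow with $K$. Each difference is necessary.

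**Theorem 3.5** (Limits). *The following hold for the exact $Q^*$ predicate, which is transitive and has value loss zero. Learners may be randomized.*

*(a) Let $\delta<1/2$. For every $m$ and every learner using $m$ tasks, there is a distribution $D$ over two-state MDPs for which (1) holds with probability at most $1/2$ for each constant $\eta\in(-\delta,\delta)$.*

*(b) Let $\delta<1/4$ and $0<\varepsilon\le\delta-2\delta^2/(1-2\delta)$. For some $D$, no random abstraction is $(\delta,\varepsilon)$-PAC. If non-transitive predicates are allowed, this happens for all $\varepsilon\le\delta<1/3$.*

*(c) Let $|\mathcal S|=4m$ and $|\mathcal A|=2$. If a learner using $m$ tasks returns a $(\delta,\delta)$-PAC abstraction for every $D$, then for some $D$ its expected loss is at least $(1-\delta)\gamma\,\mathrm{VMax}/4$ from every start state.*

For $\gamma=0.9$ and $\delta=0.05$, the loss in (c) exceeds $0.21\,\mathrm{VMax}$. AALL's Corollary 3.3.1 would bound it by $0.15\,\mathrm{VMax}$.

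## 4. Example

AALL's experiments use $\delta=\varepsilon=0.1$, for which their stated bound asks for 300 tasks. Theorem 3.4(b) asks for 200 and Theorem 3.4(a) for 12. Part (b) aims at simplicity and is not sharp: their Hoeffding calculation, with its constant retained, gives 150 here.

Their Colored Four Rooms distribution has three equally likely tasks. For a transitive predicate, $\phi_m$ is valid for every task already sampled. Hence $f_{12}\le(2/3)^{12}<0.008$, and twelve tasks give expected loss at most $\tau+0.008\,\mathrm{VMax}$.

## 5. Conclusion

For transitive predicates, the three lifelong guarantees follow from intersecting the partitions of the sampled tasks. Class representatives compute the intersection, the formula $(1-q)^m$ makes it PAC, and a count of splits bounds its loss. At finer tolerances a variance calculation suffices, although the output cannot in general be a partition. As in AALL, the predicate is evaluated exactly on each sampled task. We have not treated predicates estimated from interaction.

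---

## Appendix

**Theorem 3.1** (Efficient Abstractions).

*Proof.* Order the states, and let $\phi(s)$ be the first state equivalent to $s$ under $p$. Then $\phi(s)=\phi(t)$ exactly when $p(s,t)$ holds. Thus $\phi$ is valid, and every valid abstraction refines it. When the states are processed in order, $\phi(s)$ is either a representative already found or $s$ itself. Each state therefore needs at most $|\mathcal S_\phi|$ evaluations. □

**Theorem 3.2.**

*Proof.* Let $\phi$ be valid, and let $W$ be the operator that averages over each cluster with weights $w$. Then $W$ does not increase the norm, and $\|Q^*-WQ^*\|\le d$. Let $\bar Q$ be the optimal action-value function of $M_\phi$, viewed as a function on $\mathcal S\times\mathcal A$. The Bellman equation of $M_\phi$ reads $\bar Q=WB\bar Q$. Hence

$$\Delta:=\|Q^*-\bar Q\|\le\|Q^*-WQ^*\|+\|WBQ^*-WB\bar Q\|\le d+\gamma\Delta,$$

so $\Delta\le d/(1-\gamma)$. The policy $\pi$ is greedy for $\bar Q$, which gives $V^*(s)-Q^*(s,\pi(s))\le2\Delta$. Also $Q^*(s,\pi(s))-V^\pi(s)\le\gamma L_M(\phi)$. Adding these and maximizing over $s$ yields $L_M(\phi)\le2\Delta/(1-\gamma)$. □

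**Theorem 3.3** (Lifelong Value Loss).

*Proof.* The event that $\phi_j$ is invalid for $M_{j+1}$ has probability $f_j$. On this event, $\phi_{j+1}$ has more clusters than $\phi_j$. The number of clusters starts at one, never decreases, and is almost surely at most $K$. Taking expectations gives $f_0+\dots+f_m\le K-1$.

For $j\le m$, the abstraction $\phi_m$ refines $\phi_j$, so $f_m\le f_j$. Therefore $(m+1)f_m\le K-1$. Finally, the loss is at most $\tau$ when $\phi_m$ is valid and at most $\mathrm{VMax}$ otherwise. □

**Theorem 3.4** (PAC Abstraction Sample Bound).

*Proof.* Fix a pair and write $q=q(s,t)$. We bound the probability of an error (2).

(a) With $\varepsilon=\delta$, an error requires $q=0$ or $q\ge2\delta$. The pair is linked with probability $(1-q)^m$. This equals $1$ if $q=0$, and is at most $e^{-2\delta m}\le\delta$ if $q\ge2\delta$.

(b) Put $g=|q-\delta|$. An error requires $g\ge\varepsilon$ and places $\delta$ between $q$ and $\hat q$, so it forces $(\hat q-q)^2\ge g^2$. Since $q(1-q)\le\min\{\delta+g,\,1/4\}$, Markov's inequality gives

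$$\Pr\{\text{error}\}\le\frac{\mathbb E(\hat q-q)^2}{g^2}=\frac{q(1-q)}{mg^2}\le\frac{\min\{2\delta,\,1/4\}}{m\varepsilon^2}\le\delta.$$

The middle inequality uses $(\delta+g)/g^2\le(\delta+\varepsilon)/\varepsilon^2\le2\delta/\varepsilon^2$.

It remains to compare sample sizes. The bound in (a) is at most $\ln(2/\delta)/\varepsilon^2$ because $\varepsilon^2\le2\delta$. For (b), on the ranges $(0,\frac14]$, $[\frac14,\frac12]$ and $[\frac12,1]$ of $\delta$, the numbers $2$, $1$ and $\frac12$ respectively lie above $\min\{2,1/(4\delta)\}$ and below $\ln(2/\delta)$. □

**Corollary 3.4.1.**

*Proof.* The predicate (3) costs $O(mc_p)$ to evaluate and almost surely has at most $K$ classes, so Theorem 3.1 gives the running time. Theorem 3.4(a) gives the PAC property. Theorem 3.3 gives the value bound, since $f_m\le3\delta$ and $\tau\le\mathrm{VMax}$. □

**Theorem 3.5** (Limits).

*Proof.* Every partition arises from the exact $Q^*$ predicate of some task: make all transitions self-loops and give each block its own reward.

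(a) We use the continuity argument from the coin lower bound of Impagliazzo et al. (2022). Let $D_\theta$ put mass $\theta$ on a task that separates the two states and mass $1-\theta$ on one that does not. Then $q=\theta$. The probability $h(\theta)$ that the learner links the pair is a polynomial in $\theta$.

Since $0<\delta+\eta<1$, condition (1) demands a link at $\theta=0$ and forbids one at $\theta=1$. So we are done if $h(0)\le1/2$ or $h(1)\ge1/2$. Otherwise $h(\theta)=1/2$ for some $\theta$. For that $\theta$ and any constant $\eta$, the right side of (1) has a fixed truth value, so (1) holds with probability $1/2$.

(b) Put $k=\lceil1/\delta\rceil-2$. Then $(k+1)\delta<1$ and $2\delta/k\le2\delta^2/(1-2\delta)\le\delta-\varepsilon$. Take states $0,\dots,k$. For each $j=1,\dots,k$, give probability $2\delta/k$ to the partition with blocks $\{0,\dots,j-1\}$ and $\{j,\dots,k\}$. Give the remaining probability to the one-block partition. Then

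$$q(j-1,j)=2\delta/k\le\delta-\varepsilon,\qquad q(0,k)=2\delta\ge\delta+\varepsilon.$$

Every partition separates some adjacent pair or links $0$ with $k$, so it errs on one of these $k+1$ pairs. If each error had probability at most $\delta$, we would have $1\le(k+1)\delta$, a contradiction.

For the non-transitive case, take the predicate $\max_a|Q^*(s,a)-Q^*(t,a)|\le d$ and a single task whose three states have values $0$, $d$ and $2d$. Then $q(0,1)=q(1,2)=0$ and $q(0,2)=1$. The same argument gives $1\le3\delta$.

(c) Let $n=2m$, with states $u_1,v_1,\dots,u_n,v_n$ and actions $a,b$. In task $N_i$, every action from every state leads to $u_i$ or $v_i$ with equal probability. The reward is $\mathrm{RMax}$ at $(u_i,a)$ and $(v_i,b)$, and zero elsewhere. Thus $Q^*$ is $\mathcal R$ plus a constant, and all states other than $u_i,v_i$ are equivalent in $N_i$.

An optimal policy in $N_i$ maximizes the first reward and earns $\mathrm{RMax}$ at every later step. A policy that treats $u_i$ and $v_i$ alike earns $\mathrm{RMax}/2$ in expectation at those later steps. Merging this pair therefore loses at least $\gamma\,\mathrm{VMax}/2$ from every start state.

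Let $D$ be uniform on $N_1,\dots,N_n$, and condition on the fresh task being $N_i$. The training sample misses $N_i$ with probability $(1-1/n)^m\ge1/2$. Given this, it is an independent sample from the uniform distribution on the other tasks, under which $q(u_i,v_i)=0$. The learner then merges $u_i$ and $v_i$ with probability at least $1-\delta$. Its expected loss is thus at least $(1-\delta)\gamma\,\mathrm{VMax}/4$. □

The last family also refutes AALL's Corollary 3.3.1 under their printed definition. When $n\ge2/\delta$, every pair has $q\le2/n\le\delta$, so the one-cluster abstraction satisfies (1) with the constant slack $\eta=0$. It loses at least $\gamma\,\mathrm{VMax}/2$, which exceeds $3\delta\,\mathrm{VMax}$ whenever $\delta<\gamma/6$.
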